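\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Consensus Filter Rates for Nonresonant\\ Lattice Graph Percolation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polynomial graph filters accelerate consensus by suppressing eigenvalues of the shift operator, and deterministic approximations of the spectrum have been proposed to guide their design on random networks. This paper determines how much any spectral information can achieve for the row-normalized adjacency matrix of bond percolation on a $D$-dimensional lattice graph. The dimension and link probability are fixed. The sides have order $M\to\infty$ and satisfy a nonresonance condition that allows equal sides. For equal sides, the best filter of degree $n=M^{\vartheta+o(1)}\to\infty$, chosen with knowledge of every eigenvalue, contracts the error by $M^{-1/(2H)+o(1)}$ per round with high probability. Here $H$ is the harmonic number of index $D-\lfloor\vartheta\rfloor$, and $\vartheta\in[0,D)$ is not a positive integer. The optimal exponent is also found for every fixed degree. For $\vartheta<1$, a nonrandom filter attains the optimum, while filters with zeros in the support of Girko's deterministic equivalent cannot exceed the exponent $1/(D+1)$. That exponent is already available from the mean matrix and is suboptimal when $D\geq3$. The lower bound for long filters rests on a proof that no interval of length $M^{-C(\eps)}$ contains more than $M^{\eps}$ eigenvalues.
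\end{abstract}

\section{Introduction}

Graph signal processing treats data indexed by the nodes of a network. A matrix that respects the links serves as the shift operator, its eigenvalues act as frequencies, and polynomials in it act as filters \cite{SM}. A filter of degree $n$ costs $n$ rounds of communication, so the degree needed for a given response is a basic measure of efficiency.

Distributed consensus is the standard example. Let $\widehat A$ be the row-normalized adjacency matrix of a connected network on $N$ nodes, with eigenvalues $1=\lambda_1>\lambda_2\geq\dots\geq\lambda_N$. A filter $P$ with $P(1)=1$ preserves the degree-weighted average of a signal. In the degree-weighted norm, its worst-case gain on the deviation from that average is $\rho(P)$, where
\begin{equation}\label{Rho}
\rho(P)=\max_{2\leq i\leq N}|P(\lambda_i)|,\qquad
\rho_n=\min\{\rho(P):\deg P\leq n,\ P(1)=1\}.
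\end{equation}
The minimum $\rho_n$ is the performance of a designer who knows every eigenvalue, so it limits every design method. It vanishes at $n=N-1$ \cite{SKM}. Shorter filters are studied in \cite{KF}, the advantage of clustered spectra in \cite{AS}, and average-case optimal filters for random regular graphs in \cite{NRG}.

On a random network the eigenvalues are not known in advance. Kruzick and Moura \cite{KM} used the canonical equations of Girko \cite{Gir} to compute a deterministic equivalent for the spectral distribution of a percolated lattice graph, that is, a random subgraph of a Cartesian product of $D$ complete graphs. They asked how much filter design gains from this information, and they noted that their guarantee does not cover the parts of the spectrum with vanishing mass. In later simulations, minimax filters built from deterministic equivalents performed nearly as well as filters built from the true spectrum \cite{KM2}.

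This paper finds the limit of all such gains, at the level of exponents. Fix $D\geq2$ and the link probability, suppose for now that all sides equal $M$, and let $H_r=1+\frac12+\dots+\frac1r$. If $n=M^{\vartheta+o(1)}\to\infty$ and $\vartheta\in[0,D)$ is not a positive integer, then
\begin{equation}\label{Stair}
\rho_n^{1/n}=M^{-1/(2H_{D-\lfloor\vartheta\rfloor})+o(1)}
\end{equation}
with high probability. The optimal exponent is therefore a staircase with $D$ levels. The bulk of the spectrum alone would permit the exponent $1/2$, but this is reached only at degrees of about $N/M$. For $\vartheta<1$, a nonrandom filter attains the optimal exponent $1/(2H_D)$. In the same range, minimax design on the support of the deterministic equivalent gives an exponent of at most $1/(D+1)$, which the mean matrix already provides. Analogous formulas hold for unequal sides under the nonresonance condition \eqref{NonRes}.

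The upper bound uses classical ideas from Krylov methods, namely dividing zeros among clusters and removing outliers exactly \cite{DTT,BK}. The main task is the lower bound, which must show that a long filter cannot exploit the fine structure of the realized spectrum. The closest random matrix results do not reach the required scales. Sharp matrix concentration \cite{BvH,BCSvH} locates the scaled adjacency spectrum to within $M^{-2/3}$ up to logarithms, whereas the clusters that matter here have widths from about $M^{-1}$ down to about $M^{-D/2}$. The outlier theorems of \cite{GLZ,ABK} concern deformations of low rank or noise of Wigner type. The gap estimates of \cite{NTV} concern Wigner-type matrices and Erd\H{o}s--R\'enyi graphs, while a row of the present model has only order $N^{1/D}$ random entries.

Section \ref{SecBack} describes the model and the tools that are quoted. Section \ref{SecMain} locates the clusters in Theorem \ref{ThmLoc}, bounds the number of nearly equal eigenvalues in Theorem \ref{ThmSep}, and derives a lower bound for polynomials on one cluster in Theorem \ref{ThmCheb}. The main result is Theorem \ref{ThmMain}. Corollary \ref{CorRate} gives the explicit rates, and Corollary \ref{CorGirko} compares them with designs based on the deterministic equivalent. Section \ref{SecConc} concludes.

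\section{Background}\label{SecBack}

\subsection{Lattice Graph Percolation}

The \textbf{lattice graph} with sides $M_1,\dots,M_D$ has as nodes the $N=\prod_dM_d$ tuples with $M_d$ possible symbols in dimension $d$. Two nodes are linked when they differ in exactly one dimension, so every degree equals $\gamma=\sum_d(M_d-1)$. A \textbf{line} is the set of nodes obtained by fixing all symbols but one. The \textbf{percolation model} keeps each link independently with probability $p$. Let $A$ and $\Delta$ be the resulting adjacency and degree matrices, and let $\widehat A=\Delta^{-1}A$.

Throughout, $D\geq2$ and $p,\kappa\in(0,1)$ are fixed, and $M=\max_dM_d\to\infty$. Two subsets $S,S'$ of $\{1,\dots,D\}$ belong to the same \textbf{class} if the lists $(M_d)_{d\in S}$ and $(M_d)_{d\in S'}$ agree up to order. The sides are assumed to be \textbf{nonresonant}, meaning that
\begin{equation}\label{NonRes}
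\Big|\sum_{d\in S}M_d-\sum_{d\in S'}M_d\Big|\geq\kappa M
\quad\text{whenever $S$ and $S'$ lie in different classes.}
\end{equation}
Taking $S'=\emptyset$ shows that $M_d\geq\kappa M$. The condition allows equal sides, and it allows the proportions $1:2$ and $3:4:5$ simulated in \cite{KM}. It excludes the proportions $1:2:3$, and it excludes sides that are nearly but not exactly equal.

An event holds \textbf{with high probability} (w.h.p.) if its probability tends to one. For example, w.h.p.\ no node is isolated, so $\widehat A$ is defined. The letter $C$ denotes positive constants that may depend on fixed parameters but not on $M$ or the filter degree. Inequalities are asserted for large $M$.

\subsection{Spectral Statistics}

Let $\Theta=\E[A]/(p\gamma)$. For each $S$, let $\Pi_S$ be the Kronecker product whose $d$th factor is $\mathbf 1\mathbf 1^\top/M_d$ for $d\in S$ and $I-\mathbf 1\mathbf 1^\top/M_d$ for $d\notin S$. For a class $c$ and any $S\in c$, define
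\begin{equation}
\Pi_c=\sum_{S'\in c}\Pi_{S'},\qquad
\theta_c=\frac1\gamma\Big(\sum_{d\in S}M_d-D\Big),\qquad
k_c=|S|,\qquad w_c=M^{-(k_c+1)/2}.
\end{equation}
Then $\Theta=\sum_c\theta_c\Pi_c$ is the spectral decomposition of $\Theta$. The rank $m_c$ of $\Pi_c$ has order $M^{D-k_c}$, and the entries of $\Pi_c$ are $O(M^{-k_c})$. By \eqref{NonRes}, distinct values $\theta_c$ differ by at least $4b$, where $b=\kappa/(4D)$.

The class with $k_c=D$ gives the simple eigenvalue $1$. Let $\CC$ be the set of all other classes. For $c\in\CC$, put $N_c=\sum_{\theta_{c'}>\theta_c}m_{c'}$ and define \textbf{cluster} $c$ to be the eigenvalues $\lambda_{N_c+1},\dots,\lambda_{N_c+m_c}$ of $\widehat A$. The clusters partition $\lambda_2,\dots,\lambda_N$.

Let $t=(1-p)/(p\gamma)$, and let $F$ be the \textbf{deterministic equivalent} of \cite{KM}, rescaled to correspond to $A/(p\gamma)$. This is the approximation proposed there for the spectral distribution of $\widehat A$. Averaging the equations of \cite[Corollary 1]{KM} with their multiplicities shows that its Stieltjes transform satisfies
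\begin{equation}\label{Girko}
S_F(z)=\sum_c\frac{m_c/N}{\theta_c-z-tS_F(z)}.
\end{equation}
Thus $F$ is a free convolution with a semicircle law. By \cite{Bia}, $S_F$ extends continuously from the upper half-plane to the real line, and $F$ has density $\operatorname{Im}S_F/\pi$.

\subsection{Moment Inequalities}

For a random $X\geq0$ and a nonrandom $Y>0$, write $X\prec Y$ if $(\E X^q)^{1/q}\leq C_{q,\eta}M^\eta Y$ for all $q\geq1$ and $\eta>0$. This relation is preserved by finite sums and products, and by maxima over polynomially many variables that satisfy it uniformly. It implies $X\leq M^\eta Y$ w.h.p.\ for each $\eta>0$. The next statement specializes the polynomial Efron--Stein inequality of \cite{PMT} to Bernoulli variables.

\begin{theorem}[Matrix Efron--Stein Inequality \cite{PMT}]\label{ThmES}
Let $X$ be a real symmetric matrix that is a function of independent Bernoulli variables, and let $X^e$ be its value when variable $e$ is toggled. For each positive integer $q$ there is a constant $C_q$, depending only on $q$, such that
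\[
\E\tr(X-\E X)^{2q}\leq C_q\,\E\tr\Big(\sum_e(X^e-X)^2\Big)^q.
\]
\end{theorem}

For matrices of size at most $N$, it follows that $\|\sum_e(X^e-X)^2\|\prec Y^2$ implies $\|X-\E X\|\prec Y$.

Two further facts are used. By \textbf{hypercontractivity} \cite[Ch.~10]{OD}, a polynomial $f$ of degree at most $a$ in independent Bernoulli$(p)$ variables satisfies $(\E|f|^q)^{1/q}\leq C_{a,p,q}(\E f^2)^{1/2}$. By the \textbf{Loomis--Whitney inequality} \cite{LW}, a node set $V$ that meets $l_d$ lines of dimension $d$ satisfies $|V|^{D-1}\leq\prod_dl_d$. The union $\overline V$ of all lines that meet $V$ has at least $M_dl_d$ nodes for each $d$, so
\begin{equation}\label{Expand}
|\overline V|/N\geq(|V|/N)^{1-1/D}.
\end{equation}

\section{Main Results}\label{SecMain}

The eigenvalues of $\widehat A$ are the values of $\lambda$ at which $A-\lambda\Delta$ is singular. For a lattice link $e=\{x,y\}$, let $h_e=A_{xy}-p$, and let $J_e(\lambda)$ be the matrix with entry $1$ at $(x,y)$ and $(y,x)$, entry $-\lambda$ at $(x,x)$ and $(y,y)$, and zeros elsewhere. Then
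\begin{equation}\label{Pencil}
\frac{A-\lambda\Delta}{p\gamma}=\Theta-\lambda I+K(\lambda),\qquad
K(\lambda)=\frac1{p\gamma}\sum_eh_eJ_e(\lambda).
\end{equation}
The first result confines each cluster to a window of width about $w_c$. Terms of high order in $K$ can exceed $w_c$, but symmetry forces them to move the cluster as a whole.

\begin{theorem}[Cluster Location]\label{ThmLoc}
For each $c\in\CC$ there is a nonrandom $\zeta_c=\theta_c+O(M^{-2/3})$ with the following properties. Let $X=w_c^{-1}\Pi_cK(\zeta_c)\Pi_c$, acting on the range of $\Pi_c$, have eigenvalues $\mu_1\geq\dots\geq\mu_{m_c}$. Then $\|X\|\prec1$, and w.h.p.
\begin{equation}\label{Match}
|\lambda_{N_c+i}-\zeta_c-w_c\mu_i|\leq2w_cM^{-1/3},\qquad 1\leq i\leq m_c.
\end{equation}
In particular, for each $\eps>0$, cluster $c$ lies within $w_cM^\eps$ of $\zeta_c$ w.h.p. If $k_c\geq1$, then
\begin{equation}\label{Center}
\zeta_c=\theta_c+t\,(1/\theta_c-\theta_c)+o(1/M).
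\end{equation}
\end{theorem}

\begin{proof}
The proof expands a Schur complement in powers of the noise, in the tradition of \cite{FK}. It first bounds the fluctuation of each term, then identifies the means by the symmetry argument of \cite{KM}, and finally counts eigenvalues. The subscript $c$ is omitted. For $|\lambda-\theta|\leq b$, define
\[
R=\sum_{c'\neq c}\frac{\Pi_{c'}}{\lambda-\theta_{c'}},\qquad
U_a=(RK)^a\Pi,\qquad T_j=\Pi K(RK)^j\Pi .
\]
Both $R$ and its derivative in $\lambda$ have bounded norm. Put
\[
\delta=\|A/(p\gamma)-\Theta\|+\|\Delta/(p\gamma)-I\|+M^{-1/2},
\]
so that $K$ and its derivative have norm at most $2\delta$. Let $I_e$ be the coordinate projection onto the endpoints of $e$, and note that $\sum_eI_e=\gamma I$. Toggling $e$ changes either matrix in the definition of $\delta$ by a matrix with square $I_e/(p\gamma)^2$. Theorem \ref{ThmES} therefore gives $\delta\prec M^{-1/2}$.

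\emph{Fluctuations.} Fix a nonrandom $\lambda$, and let $v_a$ be the largest squared Euclidean norm of a row of $U_a$. Permutations of the symbols within each dimension act transitively on the nodes, commute with $R$ and $\Pi$, and preserve the law of $K$. Hence every row has expected squared norm
\[
\E\|U_a\|_F^2/N\leq(m/N)\E\|U_a\|^2\leq CM^{-k}\E\delta^{2a}.
\]
The entries of $U_a$ are polynomials of degree at most $a$. Hypercontractivity and Minkowski's inequality then give $v_a\prec M^{-k-a}$.

Toggling $e$ adds $B=\pm J_e/(p\gamma)$ to $K$. Expand $T_j^e-T_j$ and mark the first and last factor $B$ in each term. This writes $T_j^e-T_j$ as a sum of boundedly many matrices $Y=U_a^\top ZU_{a'}$, where
\[
a+a'\leq j,\qquad Z=I_eZI_e,\qquad\|Z\|\leq CM^{-1}\delta^{j-a-a'}.
\]
In the semidefinite order, $(T_j^e-T_j)^2\preceq C\sum YY^\top$ and $YY^\top\preceq2\|Z\|^2v_{a'}U_a^\top I_eU_a$. Summing over $e$ yields
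\[
\Big\|\sum_e(T_j^e-T_j)^2\Big\|\leq CM^{-1}\sum_{a'\leq j}\delta^{2(j-a')}v_{a'}\prec w^2M^{-j}.
\]
By Theorem \ref{ThmES}, for each fixed $j\geq0$,
\begin{equation}\label{Fluct}
\|T_j-\E T_j\|\prec wM^{-j/2}.
\end{equation}

\emph{Means.} A matrix that commutes with all symbol permutations is a linear combination of the $\Pi_S$, as in the proof of \cite[Theorem 2]{KM}. If it also commutes with exchanges of dimensions of equal size, its coefficients are constant on classes. Each $\E T_j$ has both properties and equals $\Pi(\E T_j)\Pi$. Thus
\[
\sum_{j=1}^D\E T_j(\lambda)=g(\lambda)\Pi
\]
for a continuous scalar function $g$. Since $\|T_j\|\leq(C\delta)^{j+1}$, the bound $g=O(M^{-2/3})$ holds uniformly. The intermediate value theorem gives a solution $\zeta$ of $\zeta=\theta+g(\zeta)$. As $\E T_0=0$, \eqref{Fluct} gives $\|X\|\prec1$.

Suppose $k\geq1$. The terms with $j\geq2$ contribute $o(1/M)$ to $g$. Write $R=(\lambda+D/\gamma)^{-1}I+R_1$. The matrix $R_1$ is a bounded combination of the $\Pi_S$ with $S\neq\emptyset$, so its entries are $O(1/M)$. Consequently $\E[KR_1K]=(t/\gamma)\sum_eJ_eR_1J_e$ has norm $O(M^{-2})$. Also,
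\[
\E K^2=\frac t\gamma\sum_eJ_e^2=t\big((1+\lambda^2)I-2\lambda\Theta\big).
\]
Since $\theta$ is bounded away from zero, $g(\zeta)=t(1-\theta^2)/\theta+o(1/M)$. This proves \eqref{Center}.

\emph{Counting.} Let $\eta=1/(20D)$. Work on the event that $\delta\leq M^{-1/2+\eta}$ and that the left side of \eqref{Fluct} at $\lambda=\zeta$ is at most $wM^{-j/2+\eta}$ for $0\leq j\leq D$. This event holds w.h.p. For $|\lambda-\theta|\leq b$, the compression of \eqref{Pencil} to the kernel of $\Pi$ is invertible and has exactly $N_c$ positive eigenvalues. By the Neumann series, its Schur complement is
\[
\Sigma(\lambda)=(\theta-\lambda)\Pi+\sum_{j\geq0}T_j(\lambda).
\]
By Sylvester's law of inertia, the number of eigenvalues of $\widehat A$ above $\lambda$ is $N_c$ plus the number of positive eigenvalues of $\Sigma(\lambda)$.

The series has derivative of norm at most $C\delta$, and its terms with $j>D$ have total norm at most $C\delta^{D+2}$. Using $w\geq M^{-D/2}$ and the definition of $\zeta$,
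\[
\|\Sigma(\lambda)-(\zeta-\lambda)\Pi-wX\|\leq wM^{-1/3}
\qquad\text{for }|\lambda-\zeta|\leq wM^{1/10}.
\]
Hence $\Sigma(\lambda)$ has at least $i$ positive eigenvalues at $\lambda=\zeta+w(\mu_i-2M^{-1/3})$, and fewer than $i$ at $\lambda=\zeta+w(\mu_i+2M^{-1/3})$. This proves \eqref{Match}.
\end{proof}

Even the limiting shape of a cluster would not give a lower bound for long filters. If the eigenvalues gathered in very tight groups, one zero could remove a whole group. The next theorem excludes large groups of this kind anywhere in the spectrum.

\begin{theorem}[Eigenvalue Separation]\label{ThmSep}
For each $\eps>0$ there is a constant $C_\eps$ such that, w.h.p., every closed interval of length $M^{-C_\eps}$ contains at most $M^\eps$ eigenvalues of $\widehat A$, counted with multiplicity.
\end{theorem}

\begin{proof}
The proof has three parts. The first shows that every approximate eigenvector is non-negligible at many nodes, using a rounding argument of the kind applied to sparse vectors in \cite{RV}. The second shows that an approximate eigenspace has few degrees of freedom on any line. The third shows that a space of large dimension cannot have both properties. Put $\eta=\eps/2^{D+1}$, $p_*=\max(p,1-p)$, and $A_E=A-E\Delta$.

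\emph{Part 1.} Choose an integer $J$ with $D(1-1/D)^J<\eta$, and let $a=2J$. The claim is that w.h.p., for all $E\in[-1,1]$ and all real vectors $u$,
\begin{equation}\label{Support}
\|u\|_\infty=1,\quad\|A_Eu\|_\infty\leq M^{-a}
\quad\Longrightarrow\quad
\#\{x:|u_x|\geq M^{-a}\}\geq NM^{-\eta}.
\end{equation}
Let $\tau_j=M^{-2j}$ and $V_j=\{x:|u_x|\geq\tau_j\}$. It suffices to prove that
\begin{equation}\label{Growth}
|V_{j+1}|\geq|\overline{V_j}|/\log^2M,\qquad0\leq j<J.
\end{equation}
Indeed, $V_0$ is nonempty, so \eqref{Expand} and \eqref{Growth} give $|V_J|/N\geq N^{-(1-1/D)^J}(\log M)^{-2D}\geq M^{-\eta}$.

Suppose \eqref{Growth} fails for some $j$. Round each entry of $u$ toward zero to a multiple of $\tau_{j+1}$, and call the result $v$. Then $v$ has support $V_{j+1}$, and $V_j=\{x:|v_x|\geq\tau_j\}$. For $x\notin V_{j+1}$,
\begin{equation}\label{Small}
|(Av)_x|\leq M^{-a}+2\gamma\tau_{j+1}<\tau_j/2.
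\end{equation}
Now regard $v$ as fixed, with support of size $i\geq1$. The set $\overline{V_j}\setminus V_{j+1}$ has at least $i(\log^2M-1)$ nodes. For these nodes $x$, the sums $(Av)_x$ depend on disjoint sets of links. Each sum contains a Bernoulli term with coefficient of size at least $\tau_j$, so each satisfies $|(Av)_x|<\tau_j/2$ with probability at most $p_*$. There are at most $(2NM^a)^i$ choices of $v$. The probability of failure is therefore at most
\[
J\sum_{i\geq1}\big(2NM^ap_*^{\log^2M-1}\big)^i=o(1).
\]

\emph{Part 2.} Set
\[
C_\eps=2a+D+4,\qquad\sigma=M^{-C_\eps},\qquad\beta=2\gamma N\sigma,\qquad L=M^{a+1},\qquad\ell=\lceil\log^2M\rceil.
\]
Then $\beta\leq M^{-a}$ and $2\beta L^2<1$. Call a set $V$ of $\ell$ nodes on one line \emph{free at $E$} if, for each $x\in V$, there is a vector $u^x$ that equals $1$ at $x$, vanishes on $V\setminus\{x\}$, and satisfies $\|u^x\|_\infty\leq L$ and $\|A_Eu^x\|_1\leq\beta L$.

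Fix $V$, $E$, and all links that do not have both ends in $V$. At most one configuration of the remaining links makes $V$ free. To see this, suppose that $A$ and $A'$ both do, with vectors $u^x$ and $\tilde u^x$. The symmetric matrix $A_E-A'_E$ is supported on $V\times V$, so for distinct $x,y\in V$,
\[
|A_{xy}-A'_{xy}|=|(\tilde u^y)^\top(A_E-A'_E)u^x|\leq2\beta L^2<1.
\]
Thus $A=A'$. The probability that some $V$ is free at some $E\in\sigma\mathbb Z\cap[-1,1]$ is consequently at most $3\sigma^{-1}N^\ell p_*^{\ell(\ell-1)/2}=o(1)$.

For the rest of the proof, fix a realization with no such free set, with no isolated node, and satisfying \eqref{Support}. Let $\mathcal U$ be the span of the eigenvectors of $\widehat A$ whose eigenvalues lie in a given interval of length $\sigma$. Choose $E\in\sigma\mathbb Z\cap[-1,1]$ within $2\sigma$ of all these eigenvalues. The identity $A_E=\Delta^{1/2}(\Delta^{-1/2}A\Delta^{-1/2}-EI)\Delta^{1/2}$ gives $\|A_Eu\|_2\leq2\gamma\sigma\|u\|_2$ on $\mathcal U$. Hence
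\begin{equation}\label{Approx}
\|A_Eu\|_1\leq\beta\|u\|_\infty,\qquad u\in\mathcal U.
\end{equation}

For a set $Y$ of nodes on one line, call $x\in Y$ \emph{exposed in $Y$} if some $u\in\mathcal U$ with $\|u\|_\infty\leq1$ satisfies
\[
|u_x|>\max\Big\{2/L,\ 2\ell\max_{y\in Y\setminus\{x\}}|u_y|\Big\}.
\]
Every such $Y$ has fewer than $\ell$ exposed nodes. Otherwise, let $V$ consist of $\ell$ of them, and rescale the corresponding vectors to $v^x$ with $v^x_x=1$. Then $\|v^x\|_\infty\leq L/2$, and the off-diagonal entries of $(v^x_y)_{x,y\in V}$ have size at most $1/(2\ell)$. This matrix has an inverse with absolute row sums at most $2$. Combining the $v^x$ according to the rows of the inverse and using \eqref{Approx} shows that $V$ is free, a contradiction.

\emph{Part 3.} Let $z=\lceil M^{2\eta}\rceil$ and $t_d=z^{2^{d-1}}$. Let $Y_d$ be the set of values of $t_d$ independent uniform symbols in dimension $d$, and let $x=(x_1,\dots,x_D)$ be a uniform node, with all choices independent. Define
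\[
G_d=Y_1\times\dots\times Y_d\times\{x_{d+1}\}\times\dots\times\{x_D\},\qquad0\leq d\leq D.
\]
Consider a node of $G_{d-1}$, indexed by one draw from each of the first $d-1$ dimensions. The line of dimension $d$ through it is independent of $x_d$ and $Y_d$. Call the node \emph{bad} if $x_d\notin Y_d$ and it is exposed among the nodes of that line with symbols in $Y_d\cup\{x_d\}$. The $t_d+1$ draws in dimension $d$ are exchangeable, so Part 2 shows that the node is bad with probability at most $\ell/t_d$. The probability that any bad node occurs is at most
\[
\sum_{d=1}^Dt_1\cdots t_{d-1}\,\ell/t_d=D\ell/z<M^{-\eta}.
\]
Fix $Y_1,\dots,Y_D$ so that fewer than $NM^{-\eta}$ choices of $x$ produce a bad node. For every other $x$, and every $u\in\mathcal U$ with $\|u\|_\infty=1$,
\[
\max_{G_{d-1}}|u|\leq\max\Big\{2/L,\ 2\ell\max_{G_d}|u|\Big\},\qquad1\leq d\leq D.
\]
The grid $G_D$ does not depend on $x$. If $\dim\mathcal U>|G_D|$, some such $u$ vanishes on $G_D$. Then $|u_x|\leq(2\ell)^D/L<M^{-a}$ outside a set of fewer than $NM^{-\eta}$ nodes, contrary to \eqref{Support} and \eqref{Approx}. Therefore $\dim\mathcal U\leq z^{2^D-1}\leq M^\eps$.
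\end{proof}

The following theorem shows that a cluster is as hard to suppress as a full interval of width $w_c$, up to a factor $M^\eps$ per zero. This remains true until the degree nearly reaches the number of eigenvalues in the cluster.

\begin{theorem}[Polynomial Lower Bound on a Cluster]\label{ThmCheb}
Let $c\in\CC$ and $0<\eps<1$. W.h.p., every monic complex polynomial $Q$ of degree $q\leq M^{D-k_c-\eps}$ satisfies
\[
\max_{\lambda\text{ in cluster }c}|Q(\lambda)|\geq(w_cM^{-\eps})^q.
\]
\end{theorem}

\begin{proof}
The first step bounds nonrandom polynomials of fixed degree in mean square. The second deduces that the cluster contains any fixed number of large, well separated groups. The third selects interpolation points from these groups by Theorem \ref{ThmSep}. The subscript $c$ is omitted, and $X$ is the matrix of Theorem \ref{ThmLoc}.

\emph{Step 1.} The claim is that for each fixed $s\geq0$ and every nonrandom real monic $Q$ of degree $s$,
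\begin{equation}\label{MeanSq}
\E\tr Q(X)^2\geq m/C_s,
\end{equation}
where the trace is over the range of $\Pi$. The case $s=0$ is trivial. For $s\geq1$, fix $S\in c$ and a dimension $d_0\notin S$, and put $\varpi=\prod_{d\in S}M_d^{-1}$. If nodes $x$ and $y$ differ in every dimension of $S$, then
\begin{equation}\label{Entry}
\Pi_{xy}=\varpi\big(\chi(\text{$x$ and $y$ agree outside $S$})+O(1/M)\big),
\end{equation}
where $\chi$ is the indicator function. This holds because every other $S'\in c$ omits some $d\in S$, which contributes a factor $-1/M_d$ to $(\Pi_{S'})_{xy}$.

A \emph{chain} consists of $s+2$ pieces: a node $y_0$, links $e_i=\{x_i,y_i\}$ along dimension $d_0$ for $1\leq i\leq s$, and a node $x_{s+1}$. They must satisfy three conditions:
\begin{itemize}
\item $y_i$ and $x_{i+1}$ agree outside $S$ for $0\leq i\leq s$;
\item $y_0,\dots,y_s$ have distinct symbols in dimension $d_0$;
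\item distinct pieces have distinct symbols in every dimension of $S$.
\end{itemize}
There are $(1+o(1))NM_{d_0}^s\varpi^{-s-1}$ chains. Each is determined by its two end nodes and its unordered set of links.

Expand the entry $Q(X)_{y_0x_{s+1}}$ in the orthogonal basis of products of distinct variables $h_e$. Since $h_e^2$ is an affine function of $h_e$, the coefficient of $h_{e_1}\cdots h_{e_s}$ comes only from terms of $X^s$ that use each of these links once. Apart from the factor $(wp\gamma)^{-s}$, it is a sum of boundedly many products. Each product contains $s$ entries of the matrices $J_{e_i}$ and $s+1$ entries of $\Pi$ that join distinct pieces.

Exactly one product has all indicators in \eqref{Entry} equal to one. Indeed, from $y_0$ it must enter $e_1$ at $x_1$. It must leave at $y_1$, because no unused piece has the symbol of $x_1$ in dimension $d_0$, and the same reasoning repeats along the chain. The coefficient is therefore $(1+o(1))(wp\gamma)^{-s}\varpi^{s+1}$. Parseval's identity, summed over all entries, gives
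\[
\E\tr Q(X)^2\geq(1-o(1))\,N\varpi\left(\frac{(1-p)M_{d_0}\varpi}{p\gamma^2w^2}\right)^s.
\]
Here $N\varpi$ has order $m$, and the ratio in parentheses has order one. This proves \eqref{MeanSq}.

\emph{Step 2.} Let $\eta=\eps/4$, let $C_\eta$ be the constant of Theorem \ref{ThmSep}, and fix an integer $s\geq C_\eta/\eta$. Put $\nu_j=m^{-1}\tr X^j$. Toggling a link changes $X$ by a matrix of trace norm at most $CM^{-k-1}/w=Cw$. It therefore changes $\nu_j$ by at most $Cw(1+\|X\|)^j/m$. There are at most $DNM$ links, and $NMw^2\leq Cm$. The scalar case of Theorem \ref{ThmES} gives
\[
|\nu_j-\E\nu_j|\prec m^{-1/2}\leq CM^{-1/2}.
\]

By Gram--Schmidt orthogonalization, $\det(\E\nu_{i+j})_{i,j=0}^s$ is the product, over the degrees $0,\dots,s$, of the minimum of $m^{-1}\E\tr Q(X)^2$ among monic $Q$ of that degree. By \eqref{MeanSq}, it is bounded below by a positive constant. Since $|\E\nu_j|\leq M^{o(1)}$, the same holds w.h.p.\ for the random determinant, which by the Cauchy--Binet formula is
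\begin{equation}\label{Hankel}
\det(\nu_{i+j})_{i,j=0}^s=\frac1{(s+1)!\,m^{s+1}}\sum_{i_0,\dots,i_s}\ \prod_{j<j'}(\mu_{i_j}-\mu_{i_{j'}})^2.
\end{equation}

Let $\eta'=\eta/(2(s+1)^2)$, so that $\|X\|\leq M^{\eta'}$ w.h.p. Divide the real line into cells of length $M^{-\eta}$, and call a cell \emph{heavy} if it holds at least $mM^{-2\eta}$ of the $\mu_i$. The other cells together hold a fraction at most $CM^{\eta'-\eta}$ of the $\mu_i$. Each product in \eqref{Hankel} is at most $CM^{s(s+1)\eta'}$. Thus tuples with an entry outside the heavy cells contribute $o(1)$, as do tuples with two entries within $4M^{-\eta}$ of each other.

Some tuple is of neither kind, so there are $s+1$ heavy cells at mutual distance at least $2M^{-\eta}$. By \eqref{Match}, the cluster contains $s$ groups of at least $mM^{-2\eta}$ eigenvalues each, with distance at least $wM^{-\eta}$ between different groups.

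\emph{Step 3.} Let $1\leq q\leq M^{D-k-\eps}$, the case $q=0$ being trivial. By Theorem \ref{ThmSep} and greedy selection, each group contains at least $mM^{-3\eta}\geq q+1$ eigenvalues at mutual distance at least $M^{-C_\eta}$. From these, choose points $\xi_0,\dots,\xi_q$, divided as evenly as possible among the $s$ groups. Each point shares its group with at most $q/s$ others, so
\[
\prod_{j\neq i}|\xi_i-\xi_j|\geq(wM^{-\eta})^qM^{-C_\eta q/s}\geq(wM^{-2\eta})^q.
\]
For monic $Q$ of degree $q$, Lagrange interpolation gives $1=\sum_iQ(\xi_i)/\prod_{j\neq i}(\xi_i-\xi_j)$. Therefore
\[
\max_i|Q(\xi_i)|\geq\frac{(wM^{-2\eta})^q}{q+1}\geq(wM^{-\eps})^q.
\]
None of the events used depends on $Q$ or $q$.
\end{proof}

Filter design now reduces to dividing zeros among clusters. For $1\leq r\leq D$, let $\CC_r=\{c\in\CC:k_c<r\}$ and define
\begin{equation}\label{Alpha}
\Lambda_r=\sum_{c\in\CC_r}\frac2{k_c+1},\qquad
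\alpha_r(n)=\max_{(n_c)}\ \min_{c\in\CC_r}\frac{(k_c+1)n_c}2,
\end{equation}
where the maximum is over nonnegative integers $(n_c)_{c\in\CC_r}$ with sum at most $n$. A value $\alpha\geq0$ can be reached exactly when $\sum_{c\in\CC_r}\lceil2\alpha/(k_c+1)\rceil\leq n$. Hence
\begin{equation}\label{AlphaBd}
(n-2^D)/\Lambda_r\leq\alpha_r(n)\leq n/\Lambda_r.
\end{equation}

\begin{theorem}[Optimal Filters for $D$-Lattice Percolation]\label{ThmMain}
Fix $D\geq2$ and $p,\eps\in(0,1)$, and let the sides satisfy \eqref{NonRes}. W.h.p., the following hold simultaneously for all $n\geq1$ and $1\leq r\leq D$.
\begin{enumerate}
\item[(a)] If $n\leq M^{D-r+1-\eps}$, then $\rho_n\geq M^{-\alpha_r(n)-\eps n}$.
\item[(b)] If $r=D$ or $n\geq M^{D-r+\eps}$, then $\rho_n\leq M^{-\alpha_r(n)+\eps n}$.
\end{enumerate}
For $r=D$, the bound in (b) is achieved by the nonrandom filter
\begin{equation}\label{Filter}
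P(\lambda)=\prod_{c\in\CC_r}\left(\frac{\lambda-\zeta_c}{1-\zeta_c}\right)^{n_c},
\end{equation}
where $(n_c)$ is a maximizer in \eqref{Alpha}.
\end{theorem}

\begin{proof}
Work on the event that Theorems \ref{ThmLoc} and \ref{ThmCheb} hold with $\eps/2$ for all classes in $\CC$. In particular, cluster $c$ lies within $b$ of $\theta_c$.

For (a), write a filter of degree at most $n$ as $P(\lambda)=\prod_z(\lambda-z)/(1-z)$, where $z$ runs over its complex zeros with multiplicity. The discs $|z-\theta_c|<2b$ are disjoint. Let $Q_c$ be the monic polynomial formed from the zeros in the disc of $c$, and let $n_c$ be its degree. A zero in this disc has $|1-z|\leq3$. For any other zero and any $\lambda$ in cluster $c$,
\[
\frac{|\lambda-z|}{|1-z|}\geq\frac{|\lambda-z|}{|\lambda-z|+2}\geq\frac b3.
\]
Consequently,
\begin{equation}\label{Factor}
\rho(P)\geq(b/3)^n\max_{\lambda\text{ in cluster }c}|Q_c(\lambda)|.
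\end{equation}
For $c\in\CC_r$, the degree satisfies $n_c\leq n\leq M^{D-k_c-\eps}$, so Theorem \ref{ThmCheb} gives
\[
\rho(P)\geq(b/3)^nM^{-(k_c+1)n_c/2-\eps n/2}.
\]
Since $\sum_cn_c\leq n$, some $c\in\CC_r$ has $(k_c+1)n_c/2\leq\alpha_r(n)$. This proves (a).

For (b), every linear factor in \eqref{Filter} is bounded by $C$ on $[-1,1]$, and the factor of class $c$ is at most $Cw_cM^{\eps/2}$ on cluster $c$. When $r=D$, this gives $\rho(P)\leq C^nM^{-\alpha_D(n)+\eps n/2}$, as required.

When $r<D$, the clusters outside $\CC_r$ contain $n'\leq CM^{D-r}\leq CnM^{-\eps}$ eigenvalues. Use \eqref{Filter} with the budget $n-n'$, and multiply it by $(\lambda-\lambda_i)/(1-\lambda_i)$ for each of these eigenvalues. The new factors are also bounded by $C$ on $[-1,1]$. The product vanishes on those clusters and is at most $C^nM^{-\alpha_r(n-n')+\eps n/2}$ on the rest. By \eqref{AlphaBd}, $\alpha_r(n-n')\geq\alpha_r(n)-CnM^{-\eps}$, which proves (b).
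\end{proof}

\begin{corollary}[Optimal Convergence Rates]\label{CorRate}
Under the assumptions of Theorem \ref{ThmMain}, $\log(1/\rho_n)/\log M\to\alpha_D(n)$ in probability for each fixed $n$. If $n\to\infty$ and $\log n/\log M\to\vartheta\in[0,D)$, where $\vartheta$ is not a positive integer, then
\[
\frac{\log(1/\rho_n)}{n\log M}\to\frac1{\Lambda_{D-\lfloor\vartheta\rfloor}}\qquad\text{in probability.}
\]
For equal sides, $\Lambda_r=2H_r$. For pairwise distinct sides, $\Lambda_r=\frac2{D+1}\sum_{j=1}^r\binom{D+1}j$, and in particular $\Lambda_D=4(2^D-1)/(D+1)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{ThmMain} with arbitrarily small $\eps$. Take $r=D$ for fixed $n$. Otherwise take $r=D-\lfloor\vartheta\rfloor$ and use \eqref{AlphaBd}. The number of classes with $k_c=k$ is $1$ for equal sides and $\binom Dk$ for distinct sides, and $\binom Dk/(k+1)=\binom{D+1}{k+1}/(D+1)$.
\end{proof}

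It remains to compare this optimum with designs based on the deterministic equivalent. For $c\in\CC$, let $\mathcal I_c$ be the smallest interval containing the part of the support of $F$ within distance $b$ of $\theta_c$. The set $\mathcal Z=\bigcup_{c\in\CC}(\mathcal I_c\cup\{\theta_c\})$ collects the locations for zeros suggested by either $F$ or the mean matrix.

\begin{corollary}[Filters Based on the Deterministic Equivalent]\label{CorGirko}
Under the assumptions of Theorem \ref{ThmMain}, the following holds w.h.p. Every filter $P$ with $P(1)=1$, degree $n\leq M^{1-\eps}$, and at most $j$ zeros outside $\mathcal Z$ satisfies
\begin{equation}\label{GirkoBd}
\rho(P)\geq M^{-n/(|\CC|+1)-jD/2-\eps n}.
\end{equation}
This applies with $j=|\CC|$ to the minimax filter of any infinite compact subset of $\bigcup_c\mathcal I_c$. Conversely, a filter $P_0$ of degree $|\CC|+1$ whose zeros are eigenvalues of $\Theta$ has $\rho(P_0)\leq M^{-1+\eps}$ w.h.p. The exponent $1/(|\CC|+1)$ is strictly smaller than $1/\Lambda_D$ exactly when $D\geq3$.
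\end{corollary}

\begin{proof}
The proof first shows that $F$ misses the narrow clusters. Let $x$ be real with $\operatorname{Im}S_F(x)>0$, and put $\omega=x+tS_F(x)$. Equation \eqref{Girko} and its imaginary part give
\[
x=\omega+\sum_c\frac{tm_c/N}{\omega-\theta_c},\qquad
\sum_c\frac{tm_c/N}{|\omega-\theta_c|^2}=1.
\]
Since $tm_c/N$ has order $w_c^2$, the second identity shows that $|\omega-\theta_c|$ has order $w_c$ for some class $c$. The first then gives $x=\theta_c+o(1)$. If $k_c\geq2$, the term of $c$ in the first sum is $O(w_c)=o(1/M)$, the term of the class $\{\emptyset\}$ is $t/\theta_c+o(1/M)$, and the other terms are $O(M^{-2})$. Thus $\mathcal I_c$ lies within $o(1/M)$ of $\theta_c+t/\theta_c$ whenever $2\leq k_c<D$.

For these classes, Theorem \ref{ThmLoc} places the true cluster within $o(1/M)$ of $\theta_c+t(1/\theta_c-\theta_c)$ w.h.p. As $\theta_c$ is bounded away from $0$ and $1$, the cluster is at distance at least $1/(CM)$ from $\mathcal Z$. In \eqref{Factor}, bound the factors of $Q_c$ with zeros in $\mathcal Z$ by this distance. Apply Theorem \ref{ThmCheb} to the product of the remaining factors, of which there are at most $j$. Since $w_c\geq M^{-D/2}$,
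\[
\rho(P)\geq C^{-n}M^{-n_c-jD/2-\eps n/2}.
\]
Theorem \ref{ThmCheb} gives the same bound directly when $k_c=1$. For the single class with $k_c=0$, it gives the bound with $n_c/2$ in place of $n_c$. The smallest of these $|\CC|$ numbers is at most $n/(|\CC|+1)$, which proves \eqref{GirkoBd}.

By the Chebyshev alternation theorem, the minimax filter of degree $n$ for an infinite compact subset of $(-\infty,1)$ alternates in sign at $n+1$ points of that set. It has one zero between consecutive alternation points and no others. Hence it has at most one zero in each gap between the intervals $\mathcal I_c$, and none beyond them.

Let $P_0$ have a double zero at $\theta_c$ for $k_c=0$ and a simple zero at every other $\theta_c$ with $c\in\CC$. Theorem \ref{ThmLoc} gives $\rho(P_0)\leq M^{-1+\eps}$. Finally, $|\CC|+1-\Lambda_D$ is the sum of $1-2/(k_c+1)$ over the classes in $\CC$ with $k_c\geq2$, and such classes exist exactly when $D\geq3$.
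\end{proof}

\begin{remark}[Three Equal Sides]
For the $M\times M\times M$ lattice, the optimal exponent per round is $3/11$ for $0\leq\vartheta<1$, $1/3$ for $1<\vartheta<2$, and $1/2$ for $2<\vartheta<3$. The first value is attained by repeating the filter \eqref{Filter} of degree $11$ with multiplicities $6,3,2$. For $\vartheta<1$, filters with zeros in $\mathcal Z$ are limited to $1/4$. These statements are asymptotic and do not conflict with the finite-size simulations of \cite{KM2}.
\end{remark}

\section{Conclusion}\label{SecConc}

This paper determines the best exponent of polynomial consensus acceleration for the row-normalized adjacency matrix of a percolated lattice graph with fixed dimension, fixed link probability, and nonresonant sides. The lower bound holds even when every eigenvalue is known to the designer. It is matched at all degrees up to $N^{1-\eps}$, apart from the windows $M^{j-\eps}<n<M^{j+\eps}$ with $1\leq j<D$. For equal sides and degrees up to $M^{1-\eps}$, the exponent per round available from zeros at the mean eigenvalues or in the support of the deterministic equivalent is $1/(D+1)$. It can be raised to $1/(2H_D)$ and no further, and the improvement needs only the nonrandom centers $\zeta_c$.

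The results do not identify factors of size $M^{o(1)}$ per round, and they do not describe the transitions at the integer powers of $M$. Other open cases include resonant sides, vanishing link probabilities, and the best nonrandom filter of degree greater than $M$.

\end{document}
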